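# The Price of Not Knowing the Gap in $Q$-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Yang and Du (2021) proved that optimistic $Q$-learning has regret $\mathcal O(H^6SA\log(SAT)/\Delta_{\min})$ without knowing the minimum sub-optimality gap $\Delta_{\min}$. Here $S$, $A$ and $H$ are the number of states, the number of actions and the horizon, and $T=KH$ is the number of steps in $K$ episodes. For $S\ge3H$, we determine how far this bound can be improved by changing the step sizes and the nonincreasing count-based bonuses. Every choice with regret $\mathcal O(K^{0.9})$ on each fixed MDP has regret $\Omega(H^5SA\log K/\Delta_{\min})$ on one explicit deterministic MDP. The original algorithm attains this rate. If a lower bound $\Delta_0$ on the gap is supplied, the best coefficient of $\log K$ becomes $\Theta(H^5SA/\max\{\Delta_{\min},H\Delta_0\})$. Not knowing the gap therefore costs a factor $\Theta(H)$.

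## 1 Introduction

Optimistic $Q$-learning (Jin et al., 2018) has two adjustable parts. A step size determines how quickly old samples are forgotten, and a bonus drives exploration. Both are functions of the visit count. Yang et al. (2021) showed that the standard choices give logarithmic regret whenever the optimal $Q$-function has a positive gap. They stressed that the algorithm need not know this gap, and they conjectured that their factor $H^6$ is suboptimal.

The known information-theoretic lower bounds are much smaller, so there might seem to be ample room for better tuning. One might also expect adaptation to the gap to be almost free. In two-armed Gaussian bandits, knowing the gap changes the coefficient of $\log K$ by only a constant factor (Garivier et al., 2016). We show that both expectations fail for $Q$-learning.

**Our Contributions.** Our main result is an $\Omega(H^5SA\log K/\Delta_{\min})$ lower bound for every tuning that learns without knowing the gap. The step sizes need not be monotone. Step sizes and bonuses may vary across levels and may depend on $S,A,H,K$. We do not assume optimism.

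Second, we prove matching upper bounds. The algorithm of Yang et al., unchanged, attains $H^5$. If the gap is known, switching off its bonus after a prescribed number of visits attains $H^4$, which is also optimal. We determine the whole interpolation between these cases up to universal constants. In particular, a lower bound on the gap that is loose by a factor $H$ is of no help.

Third, we show that model-based planning with count-based bonuses must pay $H^4$ when the gap is unknown.

**Main Challenges.** An arbitrary schedule has no formula to analyze. It may forget quickly at some counts and slowly at others, and it need not keep its estimates above the true values. Large estimates also do not imply regret by themselves, because the optimal action may be overestimated equally.

**Technique Overview.** Let $\Delta$ be the target gap, $\delta=\Delta/H$ and $w\approx H^2\log K/\delta^2$. Suppose an entry of the $Q$-table puts weight $W$ on its last $w$ samples. Its bonus must then be at least $6\delta W-\delta$. Otherwise an unlucky run of samples makes the learner abandon the optimal action of a test MDP with gap $\delta$.

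The remaining weight $1-W$ lies on older samples, which carry more optimism from the next level. Whatever $W$ is, the two effects together add $\Omega(\delta)$ at each level. A worthless path is therefore overvalued by $H\delta=\Delta$ during its first $\Omega(HAw)$ traversals. The test MDPs have a gap $H$ times smaller than the MDP on which the regret is incurred. This is where ignorance of the gap matters.

**Organization.** Section 2 defines the algorithms and Section 3 states the results. Section 4 proves the lower bound and Section 5 concludes. The other proofs are in the appendix.

### 1.1 Related Work

**Gap-dependent Upper Bounds.** Simchowitz and Jamieson (2019) proved non-asymptotic logarithmic bounds for model-based algorithms. We use their idea of clipping small bonuses. Using variance estimates, Chen et al. (2025) obtain a model-based bound whose leading term is at most $H^3SA/\Delta_{\min}$, up to logarithmic factors.

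For $Q$-learning with Hoeffding bonuses, Zhang et al. (2026a) give a bound in terms of the individual gaps. Its worst case is still $H^6SA\log(SAT)/\Delta_{\min}$. Zheng et al. (2025) and Zhang et al. (2026b) treat variance-aware algorithms, which lie outside our class.

Lee and Oh (2025) show that a count-based bonus suffices for minimax regret in model-based learning. Our known-gap upper bound borrows their idea of quasi-optimism, in which a small permitted underestimate absorbs the variance.

**Lower Bounds.** Simchowitz and Jamieson (2019) and Dann et al. (2021) prove lower bounds of order $S/\Delta_{\min}$, times a logarithm, for optimistic algorithms. Li et al. (2024) show that synchronous $Q$-learning without bonuses has suboptimal horizon dependence. Jin et al. (2018) motivate their step size by a trade-off between bias and variance, which our argument shows to be unavoidable. Deriving a lower bound on one instance from good performance on others goes back to Lai and Robbins (1985).

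## 2 Preliminaries

**Episodic MDP.** We use the model of Yang et al. (2021). The transitions $P_h$ and deterministic rewards $r_h\in[0,1]$ are unknown, and an adversary selects the initial state of each episode. The gaps are $\Delta_h(x,a)=V_h^*(x)-Q_h^*(x,a)$, and $\Delta_{\min}$ is the smallest positive gap. By their Equation (1),

$$\mathbb E[\mathrm{Regret}(K)]=\mathbb E\sum_{k=1}^K\sum_{h=1}^H\Delta_h(x_h^k,a_h^k).\tag{1}$$

Let $R(\mathcal M,K)$ be the supremum of (1) over adversaries in the MDP $\mathcal M$. Our lower bounds use fixed sequences of initial states that do not depend on the algorithm.

**$Q$-learning with a General Schedule.** A *schedule* consists of step sizes and bonuses satisfying

$$\alpha_{h,1}=1,\qquad \alpha_{h,n}\in[0,1],\qquad b_{h,1}\ge b_{h,2}\ge\dots\ge0.$$

All entries $Q_h(x,a)$ start at $H$. At all times $V_h(x)=\min\{H,\max_aQ_h(x,a)\}$ and $V_{H+1}=0$. The learner plays an action maximizing $Q_h(x,\cdot)$, breaking ties by any possibly randomized rule based on its history. When the $n$-th play of $(x,a)$ at level $h$ leads to $x'$, it sets

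$$Q_h(x,a)\leftarrow(1-\alpha_{h,n})Q_h(x,a)+\alpha_{h,n}\big[r_h(x,a)+V_{h+1}(x')+b_{h,n}\big].$$

Define $\alpha_{h,n}^i=\alpha_{h,i}\prod_{j=i+1}^n(1-\alpha_{h,j})$ and $\beta_{h,n}=\sum_{i=1}^n\alpha_{h,n}^ib_{h,i}$. After $n\ge1$ plays,

$$Q_h(x,a)=r_h(x,a)+\sum_{i=1}^n\alpha_{h,n}^iv_i+\beta_{h,n},\tag{2}$$

where $v_i$ is the next-state value read at the $i$-th play. The weights sum to one. The accumulated bonus $\beta_{h,n}$ is nonincreasing in $n$ and is at least $b_{h,n}$.

**Knowledge of the Gap.** A *tuning* assigns a schedule to every $(S,A,H,K)$. Below, $S,A,H$ are fixed.

**Definition 2.1 (Consistency).** For $\Delta_0\ge0$, a tuning is *$\Delta_0$-consistent* if $R(\mathcal M,K)=\mathcal O(K^{0.9})$ for every $\mathcal M$ with $\Delta_{\min}\ge\Delta_0$. The implied constant may depend on $\mathcal M$.

The case $\Delta_0=0$ means that nothing is known about the gap. Any tuning with a $\sqrt K$-type guarantee, or with logarithmic regret on all MDPs, is $0$-consistent.

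**Definition 2.2 (Regret Coefficient).** The regret coefficient of a tuning at gap $\Delta$ is

$$C(\Delta)=\sup_{\mathcal M:\ \Delta_{\min}\ge\Delta}\ \limsup_{K\to\infty}\frac{R(\mathcal M,K)}{\log K}.$$

## 3 Main Theoretical Results

**Main Lower Bound.** We first give a finite-time statement.

**Theorem 3.1 (Lower Bound for Every Schedule).** *Let $H\ge16$, $S\ge3H$, $A\ge2$ and $0<\Delta\le H/5$. There are a deterministic MDP $\mathcal M_\Delta$ with $\Delta_{\min}=\Delta$ and a family $\mathcal T$ of at most $H$ MDPs with $\Delta_{\min}\ge\Delta/H$ such that the following holds. Let $\ell\ge1$ and $K\ge SA^2H^5\ell/\Delta^2$ be integers. If a schedule satisfies*

$$R(\mathcal M,K)<11^{-\ell}\,\frac{K\Delta}{8SAH}\quad\text{for all }\mathcal M\in\mathcal T,\tag{3}$$

*then*

$$R(\mathcal M_\Delta,K)\ge\frac{H^5SA\,\ell}{6\cdot10^4\,\Delta}.$$

The MDPs depend only on $S,A,H,\Delta$. A schedule with regret $\mathrm{poly}(S,A,H,\log K)\sqrt K$ satisfies (3) with $\ell=\Omega(\log K)$ once $K$ is polynomially large.

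**Matching Upper Bound.** At every level take

$$\alpha_n=\frac{H+1}{H+n},\qquad b_n=4\sqrt{H^3\iota/n}\cdot\mathbb I[n\le n_0].\tag{4}$$

For $\Delta_0=0$, let $\iota=\log(SAT^2)$ and $n_0=\infty$. This is exactly Algorithm 1 of Yang et al. (2021). For $0<\Delta_0\le1$, let

$$\iota=\log(SAT^2)+4H\log(12SAH/\Delta_0),\qquad n_0=\lceil2048H^3\iota/\Delta_0^2\rceil.$$

**Theorem 3.2 (Upper Bound).** *On every MDP with $\Delta_{\min}\ge\Delta_0$, schedule (4) satisfies*

$$R(\mathcal M,K)\le\mathcal O\!\left(\frac{H^5SA\,\iota}{\max\{\Delta_{\min},H\Delta_0\}}\right).$$

**The Price of Not Knowing the Gap.** The two theorems determine the optimal coefficient.

**Corollary 3.3.** *Let $S,A,H,\Delta$ be as in Theorem 3.1, and let $0\le\Delta_0\le\min\{\Delta,1/5\}$. Then, with universal constants,*

$$\inf_{\Delta_0\text{-consistent tunings}}C(\Delta)=\Theta\!\left(\frac{H^5SA}{\max\{\Delta,H\Delta_0\}}\right).$$

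*Tuning (4) attains this order for all such $\Delta$ simultaneously.*

*Proof.* Theorem 3.2 gives the upper bound, since $\iota/\log K\to2$. For the lower bound, apply Theorem 3.1 with gap $\max\{\Delta,H\Delta_0\}$ and $\ell=\lfloor(\log K)/48\rfloor$. Every MDP in the finite family $\mathcal T$ has gap at least $\Delta_0$, and the right side of (3) is $\Omega(K^{0.95})$. Consistency therefore gives (3) for all large $K$. ∎

Thus the coefficient is $\Theta(H^5SA/\Delta)$ when $\Delta_0=0$, and $\Theta(H^4SA/\Delta)$ when $\Delta_0=\Delta$.

**Result for Model-based Planning.** Consider replacing the incremental update by planning in the empirical model $\widehat P$. Before each episode, the learner sets

$$Q_h(x,a)=r_h(x,a)+\widehat P_hV_{h+1}(x,a)+\beta_{h,n}$$

for every pair played $n\ge1$ times. Here $\beta_{h,n}\ge0$ is any bonus that is nonincreasing in $n$. All other conventions are unchanged.

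**Theorem 3.4 (Lower Bound for Count-based Planning).** *Theorem 3.1 holds for these algorithms with the conclusion $R(\mathcal M_\Delta,K)\ge H^4SA\,\ell/(10^4\Delta)$.*

Count-based bonuses suffice for minimax regret (Lee and Oh, 2025). By Theorem 3.4, planners of this form cannot match the gap-dependent $H^3$ rate of variance-aware methods when the gap is unknown.

## 4 Proof of Theorem 3.1

**Notations.** Set

$$\delta=\frac\Delta H,\quad h_0=\Big\lfloor\frac H2\Big\rfloor,\quad q=\Big\lfloor\Big(\frac{H}{48\delta}\Big)^2\Big\rfloor,\quad w=\ell q,\quad m^*=\Big\lceil\frac{HAw}6\Big\rceil,\quad N=\Big\lfloor\frac K{SA}\Big\rfloor.$$

The hypotheses give $\delta\le1/5$, $q\ge1$ and $2m^*\le HAw\le N$. Since $N\ge K/(2SA)$, condition (3) implies

$$R(\mathcal M,K)<11^{-\ell}N\delta/4\quad\text{for all }\mathcal M\in\mathcal T.\tag{5}$$

Define

$$g_h=\sum_{j=h}^H\beta_{j,N},\qquad W_{h,n}=\sum_{i>n-w}\alpha_{h,n}^i,$$

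with $g_{H+1}=0$. Here $g_h$ is the total bonus remaining at count $N$, and $W_{h,n}$ is the weight on the last $w$ samples.

In all constructions, unspecified rewards are zero and unspecified transitions are self-loops. A *chain* is a state at which, on each level $2,\dots,H$, all actions loop and have the same reward. We specify at most $K$ initial states. The others are arbitrary, because gaps are nonnegative.

The first lemma shows that $g_h$ is the right baseline for comparing chains.

**Lemma 4.1 (Floor and Calibration).** *Let $z$ be a chain.*

*(i) While $z$ has been visited in at most $N$ episodes, $V_h(z)\ge\min\{H,V_h^*(z)+g_h\}$ for all $h\ge2$.*

*(ii) Using $H-1$ auxiliary states with no positive gaps and at most $K/3$ episodes, the adversary can calibrate a previously unvisited chain. This means that $V_h(z)\le V_h^*(z)+g_h$ for all $h\ge2$ at all later times.*

The second lemma records what the test MDPs force on the schedule.

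**Lemma 4.2 (Recent Samples Require a Bonus).** *There is a family $\mathcal T$ as in Theorem 3.1 such that (5) implies $g_1\le H/2$ and*

$$\beta_{h,n}-\beta_{h,N}\ge6\delta W_{h,n}-\delta\qquad(2\le h\le h_0,\ 1\le n\le m^*).\tag{6}$$

The third lemma is the main step.

**Lemma 4.3 (Optimism Persists).** *Assume $g_1\le H/2$ and (6). Let $z$ be a zero-reward chain that is entered only at level $2$. After any $m<m^*$ traversals of this chain, $V_2(z)>g_2+\Delta$.*

We deduce the theorem first and then prove the lemmas.

**Proof of Theorem 3.1.** The MDP $\mathcal M_\Delta$ contains a chain $y$ with $V_2^*(y)=\Delta$, its $H-1$ auxiliary states, and $\lceil S/2\rceil$ zero-reward chains $z_i$. These fit within $S$ states. At level $1$, action $1$ moves from $z_i$ to $y$. Every other action stays at $z_i$, so it has gap $\Delta$ and causes a traversal of that chain. There are no other positive gaps.

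The adversary calibrates $y$ and then starts $N+m^*$ episodes from each $z_i$. This uses at most $K/3+SN\le K$ episodes.

We claim that each $z_i$ is traversed at least $m^*$ times. Otherwise action $1$ is played at $z_i$ on level $1$ at least $N+1$ times. Just before its $(N+1)$-th play, (2) and calibration give

$$Q_1(z_i,1)\le\Delta+g_2+\beta_{1,N}=\Delta+g_1<H.$$

If action $2$ is untried, its value is $H$. If it has been played $n$ times with $1\le n<m^*$, Lemmas 4.2 and 4.3 give

$$Q_1(z_i,2)>\Delta+g_2+\beta_{1,n}\ge\Delta+g_1.$$

In both cases action $1$ is not greedy, a contradiction.

Finally, $q\ge H^4/(4608\Delta^2)$, so (1) yields

$$R(\mathcal M_\Delta,K)\ge\frac S2\cdot\frac{HA\ell q}{6}\cdot\Delta\ge\frac{H^5SA\,\ell}{6\cdot10^4\,\Delta}.\qquad∎$$

**Proof of Lemma 4.3.** Let $e_h(m)$ be the value of $V_h(z)-g_h$ after $m$ traversals. We prove by backward induction on $h$ that

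$$e_h(m)\ge5\delta(h_0+1-h)-\frac{6\delta m}{Aw}\qquad(2\le h\le h_0+1,\ 0\le m<m^*).\tag{7}$$

For $h=h_0+1$, Lemma 4.1(i) gives $e_h(m)\ge0$.

Now let $h\le h_0$. If $V_h(z)=H$, then $e_h(m)\ge H/2$, which implies (7) because $\delta\le1/5$. Otherwise every action has been tried and $V_h(z)=\max_aQ_h(z,a)$.

By pigeonhole, some action $a$ was played at level $h$ at most $w$ times during the last $\min\{m,Aw\}$ traversals. Let $\tau_1<\dots<\tau_n\le m$ be all the traversals in which it was played. Then $\tau_i\le m-Aw$ whenever $i\le n-w$, so

$$\sum_i\alpha_{h,n}^i\tau_i\le m-(1-W_{h,n})Aw.$$

Using (2), (6) and the induction hypothesis,

$$\begin{aligned}
e_h(m)&\ge\beta_{h,n}-\beta_{h,N}+\sum_i\alpha_{h,n}^i\,e_{h+1}(\tau_i-1)\\
&\ge(6\delta W_{h,n}-\delta)+5\delta(h_0-h)-\frac{6\delta m}{Aw}+6\delta(1-W_{h,n}).
\end{aligned}$$

The terms involving $W_{h,n}$ cancel, which proves (7).

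Since $h_0-1\ge2H/5$ and $m<HAw/6$, we obtain $e_2(m)>2\Delta-\Delta=\Delta$. ∎

**Proof of Lemma 4.2.** The family consists of two tests for $g_1$ and one test for each level $2,\dots,h_0$.

*Tests for $g_1$.* For $a^\circ\in\{1,2\}$, take a start state $s$ and chains $z,z'$ with $V_2^*(z)=H/2$ and $V_2^*(z')=H-1$. At level $1$ in $s$, action $a^\circ$ has reward $0$ and leads to $z'$. All other actions have reward $1$ and lead to $z$. Their gap is $H/2-2\ge6$. Start $N$ episodes from $s$.

Suppose $g_1>H/2$. By Lemma 4.1(i), throughout these episodes every tried action other than $a^\circ$ has value at least

$$1+\min\{H,H/2+g_2\}+\beta_{1,N}>H.$$

Hence $a^\circ$ is never tried unless it is the very first action. That first action has the same distribution in both MDPs. In one of them it differs from $a^\circ$ with probability at least $1/2$. The expected regret there is at least $3N$, contradicting (5).

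*Test for level $h$.* Take a start state $s$ and chains $z_+,z_0,z_-$ whose rewards on levels $h+1,\dots,H$ total $H/2$, $H/4$ and $0$, respectively. This is possible because $H-h\ge H/2$. The learner stays at $s$ until level $h$, where:

- action $1$ has reward $\delta$ and leads to $z_+$ or $z_-$ with equal probability;
- every other action has reward $0$ and leads to $z_0$.

The only positive gap is $\delta$. The adversary calibrates $z_+$ and $z_-$ and then starts $N$ episodes from $s$. This uses $2H+2\le S$ states and at most $2K/3+N\le K$ episodes.

By Lemma 4.1(i) and $g_1\le H/2$, throughout the last $N$ episodes every action $a\ne1$ satisfies

$$Q_h(s,a)\ge H/4+g_h.\tag{8}$$

Draw independent uniform signs $\varepsilon_1,\varepsilon_2,\dots$ in advance, and let the $i$-th play of action $1$ lead to $z_{\varepsilon_i}$. After $n$ plays, calibration gives

$$Q_h(s,1)\le H/4+g_h+\delta+\beta_{h,n}-\beta_{h,N}+\frac H4\sum_{i=1}^n\alpha_{h,n}^i\varepsilon_i.\tag{9}$$

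We bound the lower tail of the last sum by the block argument of Montgomery-Smith (1990). Split the last $\min\{n,w\}$ indices into at most $\ell$ blocks of size at most $q$. For a block $B$, let $Y=\sum_{i\in B}\alpha_{h,n}^i\varepsilon_i$. Since $\mathbb EY^4\le3(\mathbb EY^2)^2$, the Paley–Zygmund inequality and symmetry give

$$\mathbb P\Big(Y\le-\tfrac12\sqrt{\mathbb EY^2}\Big)\ge\frac3{32}>\frac1{11}.$$

By Cauchy–Schwarz, $\sqrt{\mathbb EY^2}\ge q^{-1/2}\sum_{i\in B}\alpha_{h,n}^i$. The earlier indices contribute a nonpositive sum with probability at least $1/2$. By independence, with probability at least $11^{-\ell}/2$,

$$\frac H4\sum_{i=1}^n\alpha_{h,n}^i\varepsilon_i\le-\frac{H\,W_{h,n}}{8\sqrt q}\le-6\delta W_{h,n}.\tag{10}$$

Suppose (6) fails for this $h$ and some $n\le m^*$. On event (10), the right side of (9) is strictly less than the right side of (8). Action $1$ is then played at most $n\le N/2$ times in the $N$ episodes. The expected regret is at least $11^{-\ell}N\delta/4$, contradicting (5). ∎

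**Proof of Lemma 4.1.** For (i), use backward induction on $h$. If an action is untried, then $V_h(z)=H$. Otherwise every action has count at most $N$, and (2) gives

$$Q_h(z,a)\ge r_h(z,a)+\min\{H,V_{h+1}^*(z)+g_{h+1}\}+\beta_{h,N}\ge\min\{H,V_h^*(z)+g_h\}.$$

For (ii), we first show that $V_h(z)$ never increases, again by backward induction. The successive update targets of a fixed action are nonincreasing, because $V_{h+1}(z)$ and $b_{h,n}$ are. Its $Q$-value is an average of past targets, so it is nonincreasing after the first update. Its minimum with $H$ is therefore nonincreasing from the start.

Add states $f_2,\dots,f_H$, where every action at $f_j$ leads to $z$ on level $j-1$. For $j=H,H-1,\dots,2$, run a phase of $AN+1$ episodes from $f_j$. The total is at most $HAN\le K/3$ episodes.

We show that the bound at level $j$ holds from the end of phase $j$ onward. Level $j$ of the chain is first visited in that phase. By induction, every next-state value it reads is at most $V_{j+1}^*(z)+g_{j+1}$. Some action is played $N+1$ times at this level during the phase. Just before its $(N+1)$-th play it is greedy, and by (2) its value is at most $V_j^*(z)+g_j$. Thus $V_j(z)\le V_j^*(z)+g_j$ at that moment, and monotonicity preserves the bound. ∎

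## 5 Conclusion and Future Directions

The exponent $6$ of Yang et al. (2021) can be reduced to $5$ without changing their algorithm. No consistent tuning reduces it further unless it is given information about the gap. With that information, the optimal exponent is $4$.

**Weaker Hypotheses.** Our lower bound uses nonincreasing bonuses, $\alpha_{h,1}=1$, $S\ge3H$ and adversarial initial states. The hard MDP also has tied optimal actions. We do not determine the optimal coefficient when these features are removed.

**Discounted MDPs.** The discounted algorithm of Yang et al. takes a lower bound on the gap as input. It would be interesting to know whether this information is worth a factor $1/(1-\gamma)$. Our calibration argument needs restarts and does not apply there.

## A Proof of Theorem 3.2

**Notations.** Write $\Delta=\Delta_{\min}$, and let $Q_h^k,V_h^k$ be the tables before episode $k$. We drop the level from the schedule. Lemma 4.1 of Jin et al. (2018) gives

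$$\sum_i\frac{\alpha_n^i}{\sqrt i}\le\frac2{\sqrt n},\qquad \sum_i(\alpha_n^i)^2\le\max_i\alpha_n^i\le\frac{2H}n,\qquad\sum_{n\ge i}\alpha_n^i=1+\frac1H.\tag{11}$$

Let $\lambda=\Delta_0/(8H^2)$ and $\psi(v)=v(2H-v)$. On $[0,H]$, the function $\psi$ is increasing and $0\le\lambda\psi\le\Delta_0/8$. Define

$$V_h^\pm=V_h^*\pm\lambda\psi(V_h^*),\qquad Q_h^\pm=Q_h^*\pm\lambda\psi(Q_h^*).$$

For a triple $(h,x,a)$, let $\sigma^2$ be the variance of $V_{h+1}^*$ under $P_h(\cdot\mid x,a)$. Then

$$P_h\psi(V_{h+1}^*)=\psi(P_hV_{h+1}^*)-\sigma^2\le\psi(Q_h^*)-\sigma^2.$$

Consequently,

$$r_h+P_hV_{h+1}^-\ge Q_h^-+\lambda\sigma^2,\qquad r_h+P_hV_{h+1}^+\le Q_h^+-\lambda\sigma^2.\tag{12}$$

Draw the successive next states $x_1',x_2',\dots$ of each triple in advance, independently across plays and triples. Put

$$D_n^\pm=\pm\sum_{i=1}^n\alpha_n^i\big(V_{h+1}^\pm(x_i')-P_hV_{h+1}^\pm(x,a)\big),$$

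$$X_h=\max_{x,a,\pm}\ \sup_{n>n_0}\,(D_n^\pm-\lambda\sigma^2)_+,\qquad Z_h=\sum_{j=h}^HX_j.$$

When $\Delta_0=0$, set $X_h=0$.

**Lemma A.1 (Concentration).** *With probability at least $1-3/T$, we have $Z_1\le\Delta_0/8$ and*

$$D_n^\pm\le\lambda\sigma^2+b_n+X_h\quad\text{for all }(h,x,a)\text{ and }1\le n\le K.$$

*Proof.* The map $v\mapsto v\pm\lambda\psi(v)$ is $2$-Lipschitz on $[0,H]$. Hence $V_{h+1}^\pm(x_i')$ has range at most $2H$ and variance at most $4\sigma^2$.

For $n\le n_0$, Hoeffding's inequality and (11) give $\mathbb P(D_n^\pm>b_n)\le e^{-4\iota}$. A union bound over triples, signs and $n\le K$ costs at most $2/T$. For $n>n_0$, the displayed inequality holds by the definition of $X_h$. It remains to bound $Z_1$ when $\Delta_0>0$.

Let $s_n=\lambda n/(8H)$. Each summand of $s_nD_n^\pm$ has absolute value at most $\lambda H/2\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

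$$\mathbb E\,e^{s_nD_n^\pm}\le e^{8Hs_n^2\sigma^2/n}=e^{s_n\lambda\sigma^2}.$$

Markov's inequality gives, for $y\ge1$,

$$\mathbb P(s_{n_0}X_h>y)\le2SA\sum_{n>n_0}e^{-yn/n_0}\le2SAn_0e^{-y}.$$

The final bound is trivial for $y<1$. Integrating it yields $\mathbb E\,e^{s_{n_0}X_h/2}\le\sqrt{8SAn_0}$. The $X_h$ are independent, so

$$\mathbb P(Z_1>\Delta_0/8)\le(8SAn_0)^{H/2}e^{-s_{n_0}\Delta_0/16}\le(8SAn_0)^{H/2}e^{-2\iota}.$$

Finally, $8SAn_0\le(12SAH/\Delta_0)^4(\iota/H)\le e^{2\iota/H}$. The probability is therefore at most $e^{-\iota}\le1/T$. ∎

**Proof of Theorem 3.2.** The failure event of Lemma A.1 contributes at most $3H$ to (1). Work on its complement.

Backward induction on $h$, using (2), (12) and $\beta_n\ge b_n$, gives

$$Q_h^k\ge Q_h^--Z_h,\qquad V_h^k\ge V_h^--Z_h.\tag{13}$$

Untried entries and truncated values equal $H$, so they satisfy these bounds as well. Define

$$e_h^k=(Q_h^k-Q_h^+)(x_h^k,a_h^k)-Z_h,\qquad u_h^k=(V_h^k-V_h^+)(x_h^k)-Z_h,\qquad d_h^k=\Delta_h(x_h^k,a_h^k).$$

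Greediness and the monotonicity of $\psi$ imply $u_h^k\le e_h^k-d_h^k$. If $d_h^k>0$, then $d_h^k\ge\Delta\ge\Delta_0$, and (13) gives

$$e_h^k\ge d_h^k-\Delta_0/4-2Z_h\ge d_h^k/2.$$

Let $\phi_h(t)=\big(t-\frac{(H+1-h)\Delta}{4H}\big)_+$. Its threshold is at most $\Delta/4$, so the two preceding observations imply

$$\phi_h(u_h^k)+d_h^k/4\le\phi_h(e_h^k).\tag{14}$$

If the played pair is new, then $e_h^k\le H$. If it was previously played in episodes $k_1,\dots,k_n$, then (2), (12) and Lemma A.1 give $e_h^k\le2\beta_n+\sum_i\alpha_n^iu_{h+1}^{k_i}$. Hence

$$\phi_h(e_h^k)\le\Big(2\beta_n-\frac\Delta{4H}\Big)_++\sum_i\alpha_n^i\,\phi_{h+1}(u_{h+1}^{k_i}).\tag{15}$$

Put $U_h=\sum_k\phi_h(u_h^k)$ and $B=H+\sum_{n\ge1}(2\beta_n-\frac{\Delta}{4H})_+$. Summing (14) and (15) over $k$ and using the last identity in (11),

$$U_h+\frac14\sum_kd_h^k\le SAB+\Big(1+\frac1H\Big)U_{h+1}.$$

Multiply by $(1+1/H)^{h-1}$ and sum over $h$. Since $U_1\ge0$ and $U_{H+1}=0$,

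$$\sum_{k,h}d_h^k\le12\,HSAB.$$

This recursion charges the mistakes at all levels together. Counting each level separately, as Yang et al. do, costs one more factor $H$.

It remains to bound $B$. By (11), $\beta_n\le8\sqrt{H^3\iota/n}$. Using $\int_0^\infty(a/\sqrt t-c)_+\,dt=a^2/c$, we obtain

$$B\le H+1024H^4\iota/\Delta.$$

When $\Delta_0>0$, (11) also gives

$$B\le H+4\sum_{i\le n_0}b_i\le H+32\sqrt{H^3\iota n_0}=\mathcal O(H^3\iota/\Delta_0).$$

Since $\Delta\le H$, taking the smaller bound proves the theorem. ∎

## B Proof of Theorem 3.4

The planner satisfies (2) with weights $\alpha_{h,n}^i=1/n$, where $v_i$ is now the current value of the $i$-th sampled next state. On a chain, every tried action has value $r_h+V_{h+1}(z)+\beta_{h,n}$, so $V_h(z)$ is again nonincreasing in time. The proofs of Lemmas 4.1 and 4.2 use only this monotonicity, that of $\beta_{h,n}$, and bounds on the $v_i$ that also hold for current values. Both lemmas therefore apply.

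Consider a zero-reward chain after $m<Aw$ traversals. At each level, some action has count $n\le w$. If $n=0$, then $V_h(z)=H$. Otherwise $W_{h,n}=1$, and (6) gives $\beta_{h,n}-\beta_{h,N}\ge5\delta$ for $2\le h\le h_0$. The induction of Lemma 4.3 now yields

$$V_2(z)\ge g_2+5\delta(h_0-1)\ge g_2+2\Delta.$$

The proof of Theorem 3.1 then shows that each $z_i$ is traversed at least $Aw$ times. Hence

$$R(\mathcal M_\Delta,K)\ge\frac S2\,Aw\,\Delta\ge\frac{H^4SA\,\ell}{10^4\,\Delta}.\qquad∎$$
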